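\documentclass[final,3p,times]{elsarticle}
\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{listings}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newproof{prf}{Proof}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\begin{document}
\lstset{numbers=left,numberstyle=\tiny,frame=lines,basicstyle=\small\ttfamily,columns=fullflexible,mathescape=true}
\begin{frontmatter}
  \title{Exact Jacobi rotations do not guarantee convergence under cyclic pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
  \begin{abstract}
    Whether the Jacobi eigenvalue method, with the usual rotation
    angles from $[-\pi/4,\pi/4]$, converges under every cyclic pivot
    strategy is a long-standing question.  It is answered here in the
    negative.  There are a cyclic strategy and a real symmetric
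    positive definite matrix of order $1137$, with simple eigenvalues,
    for which the off-diagonal norm of the exact iterates stays bounded
    away from zero, although every rotation is uniquely determined.  In
    higher orders all angles can be kept below any given positive
    bound.  As a consequence, the fraction of cyclic strategies of
    order $n\ge 1137$ that converge for all matrices is at most
    $\mathrm{e}^{-cn^2}$, with an absolute $c>0$.  In floating-point
    arithmetic with $p$ bits, accurate rotations, and no overflow or
    underflow, the rounded example stagnates for $\Omega(\sqrt{p})$
    sweeps as $p\to\infty$.
  \end{abstract}
\end{frontmatter}

\section{Introduction}\label{s:1}
Given a Hermitian matrix $A$ of order $n$ and a pivot pair $(i,j)$, a
Jacobi transformation annihilates $a_{ij}$ and $a_{ji}$ by a rotation
in the $(i,j)$ plane through an angle from $[-\pi/4,\pi/4]$.  Only real
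matrices are needed below.  For them, if $a_{ii}\ne a_{jj}$, the
complex rotation of~\cite{Novakovic-24} is uniquely determined and
reduces to
\begin{equation}
  U=\begin{bmatrix}
  \cos\vartheta & -\sin\vartheta\\
  \sin\vartheta & \cos\vartheta
  \end{bmatrix},\quad
  \tan(2\vartheta)=\frac{2a_{ij}}{a_{ii}-a_{jj}},\quad
  |\vartheta|<\frac{\pi}{4}.
  \label{e:1}
\end{equation}
A \emph{cyclic strategy} is an ordering of all $n(n-1)/2$ unordered
pairs of indices, which is repeated indefinitely.  One pass through it
is a \emph{sweep}.  The strategy is \emph{convergent} if, for every
starting matrix, the Frobenius norm $\off(\cdot)$ of the off-diagonal
part of the iterates tends to zero.  Theorem~\ref{t:1} shows that not
every cyclic strategy is convergent, and Corollary~\ref{c:1} that, as
$n\to\infty$, almost none is.

Novakovi\'{c}~\cite{Novakovic-24} computes the rotations to high
relative accuracy, for use in the Jacobi methods for the eigenvalue and
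the singular value decompositions.  The eigensolver tested there
always picks a pivot of the largest magnitude.  Parallel
implementations usually rely on a fixed ordering, chosen to suit the
hardware (see, e.g., \cite{Novakovic-15}).  It is thus natural to ask
whether accurate rotations suffice for convergence under any ordering.
The answer is that even the exact ones do not.

Forsythe and Henrici~\cite{Forsythe-Henrici-60} proved convergence of
the row-cyclic and column-cyclic strategies.  Their result has been
extended to ever larger classes of
orderings~\cite{Nazareth-75,Shroff-Schreiber-89,Hari-BegovicKovac-21},
and to all cyclic strategies for symmetric matrices of order
four~\cite{BegovicKovac-Hari-18}.  For a general ordering the diagonal
elements are known to converge~\cite{Mascarenhas-95}.  The off-diagonal
ones were known to vanish in the limit only after a modification of the
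method, such as skipping the pivots below a
threshold~\cite{Pope-Tompkins-57}, or capping the angles by a bound
that depends on $n$~\cite{Henrici-58,Brodlie-Powell-75}.  Recent
convergence results for data-dependent pivoting, such
as~\cite{Shao-Nakatsukasa-26}, do not cover fixed orderings.

Two earlier examples are the closest to the present one.  That of
Hansen~\cite{Hansen-63} cycles by rotating through $\pi/4$ at pivot
submatrices that are already multiples of the identity, which the usual
method leaves alone.  Brodlie and Powell~\cite{Brodlie-Powell-75}
reported a failure caused by rounding errors, and noted that the
question remained open in exact arithmetic.  To the author's knowledge
it has been open since.  The proof below starts from Hansen's idea of a
cycle of arbitrary rotations, in which the non-zero elements keep
evading the pivot position.  The new part is the design of such a cycle
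that is approached by a genuine sequence of Jacobi iterates.  A similar
limiting behavior is known for coordinate descent on specially built
functions~\cite{Powell-73}.

The starting matrix is obtained by a fixed-point argument and is not
listed explicitly.  No machine computation is used.  It is not claimed
that the order $1137$ is minimal, nor that the matrices on which the
method fails form a set of positive measure.

\section{Construction of the pivot strategy}\label{s:2}
The indices are split into a \emph{core} $C$, a set $Z$ of \emph{hubs},
and one further index $y$.  Up to a shift, the iterates at the ends of
the sweeps will converge to
\begin{equation}
  A_{\ast}=\begin{bmatrix}
  0 & P & 0\\
  P^T & \Gamma & 0\\
  0 & 0 & 1
  \end{bmatrix},\quad
  P\in\mathbb{R}^{C\times Z},\quad P\ne 0,\quad
  \Gamma=\diag(\gamma_z)_{z\in Z}.
  \label{e:2}
\end{equation}
The rotations within the core move the columns of $P$ so that each
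element of $P$ is zero when its turn comes.  The hubs provide enough
feedback to keep those rotations on course.  The row $y$ decays
geometrically.  Its annihilation draws the diagonal elements of the
core together without ever making two of them equal at a pivot.

Let $\mathbb{F}$ be the field with $f$ elements, where $f\ge 4$ is a
power of two, and let $\Tr\colon\mathbb{F}\to\mathbb{F}_2$ be its
trace.  Let $V=\{0,1,2,3\}$, with the bitwise exclusive or as addition.
Set
\begin{displaymath}
  C=V\times\mathbb{F}^2,\quad \ell=f^2,\quad m=|C|=4\ell,\quad T=m-1.
\end{displaymath}
The four sets $\{x\}\times\mathbb{F}^2$ are called \emph{blocks}.  List
the non-zero elements of the additive group $C$ as $s_1,\ldots,s_T$, so
that the first $\ell$ have the first component $1$, the next $\ell$
have $2$, the next $\ell$ have $3$, and the remaining $\ell-1$ have
$0$.  Put $s_{T+1}=s_1$.  \emph{Step} $t$ consists of the $m/2$
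disjoint pairs $\{i,i+s_t\}$, $i\in C$.  Every pair of core indices
belongs to exactly one of the steps $1,\ldots,T$.

Let $J_1,J_2,J_3$ be the real matrices of left multiplication by the
quaternions $\mathrm{i},\mathrm{j},-\mathrm{k}$, in the basis
$1,\mathrm{i},\mathrm{j},\mathrm{k}$ indexed by $V$.  They are
skew-symmetric, with $J_{\lambda}e_x=\pm e_{x+\lambda}$,
$J_{\lambda}^2=-I$, and $J_1J_2J_3=I$.  For $w\in\mathbb{F}^2$ let
$X_w$ be the permutation matrix of the translation by $w$.  The $X_w$
are commuting symmetric involutions.  Fix non-zero
$\mu_1,\mu_2,\mu_3\in\mathbb{F}$ with zero sum.  For $t\le 3\ell$ and
$s_t=(\lambda,w)$ define
\begin{equation}
  \psi_t=\frac{\pi}{2f}(-1)^{\Tr(w_1w_2/\mu_{\lambda})},\quad
  R_t=\exp(\psi_t\,J_{\lambda}\otimes X_w)=\cos\psi_t\,I+\sin\psi_t\,J_{\lambda}\otimes X_w.
  \label{e:3}
\end{equation}
For $t>3\ell$ let $\psi_t=0$ and $R_t=I$.  Then $R_t$ is a product of
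plane rotations through the angles $\pm\psi_t$, one for each pair of
step $t$.  The signs in~\eqref{e:3} are the classical bent
functions~\cite{Rothaus-76}.  Write $Q_t=R_1\cdots R_t$.

\begin{lem}\label{m:1}
  The matrices $Q_{\ell}^T$ and $Q_{2\ell}^T$ map the vectors supported
  in the block $x$ to vectors supported in the blocks $x+1$ and $x+3$,
  respectively, with the sums taken in $V$.  For $3\ell\le t\le T$,
  $Q_t=I$.
\end{lem}
\begin{prf}
  Let $H_{\lambda}=f^{-1}\sum_w(-1)^{\Tr(w_1w_2/\mu_{\lambda})}X_w$.
  The characters $w\mapsto(-1)^{\Tr(u_1w_1+u_2w_2)}$,
  $u\in\mathbb{F}^2$, form a basis of common eigenvectors of all $X_w$.
  The corresponding eigenvalue of $H_{\lambda}$ is
  \begin{displaymath}
    f^{-1}\sum_{w_1,w_2}(-1)^{\Tr(w_1(w_2/\mu_{\lambda}+u_1)+u_2w_2)}=(-1)^{\Tr(\mu_{\lambda}u_1u_2)},
  \end{displaymath}
  because the sum over $w_1$ vanishes unless $w_2=\mu_{\lambda}u_1$.
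  Hence $H_{\lambda}^2=I$ and $H_1H_2H_3=I$.  For a fixed $\lambda$ the
  exponents in~\eqref{e:3} commute, and
  $(J_{\lambda}\otimes H_{\lambda})^2=-I$, so
  \begin{displaymath}
    R_{(\lambda-1)\ell+1}\cdots R_{\lambda\ell}=\exp\left(\tfrac{\pi}{2}\,J_{\lambda}\otimes H_{\lambda}\right)=J_{\lambda}\otimes H_{\lambda}.
  \end{displaymath}
  This matrix displaces the blocks by $\lambda$, and the product of the
  three of them is $I$.
  \qed
\end{prf}

Each hub $z$ carries a vector $v_z(t)=Q_t^Tv_z(0)\in\mathbb{R}^C$, for
which $v_z(T)=v_z(0)$.  The vector is specified by its value at one
time $t_z$.  There are two kinds of hubs.
\begin{itemize}
\item For each $t\in\{1,\ldots,T\}$, and each coset in $C$ of the
  subgroup $\{0,s_t,s_{t+1},s_t+s_{t+1}\}$, fix a representative $i$
  and take a hub $z$ of the \emph{first kind}, with $t_z=t$ and
  $v_z(t)=e_{i+s_t}+e_{i+s_{t+1}}$.
\item For each $i\in C$ take a hub $z=z_i$ of the \emph{second kind},
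  with $t_z=T$ and $v_z(T)=e_i$.
\end{itemize}
The total number of indices is $n_0=2m+m(m-1)/4+1$.  For $f=4$ this
gives $m=64$, $n_0=1137$, and $|\psi_t|\le\pi/8$.

\begin{lem}\label{m:2}
  For every hub $z$ there is a time $t_z'\in\{\ell,2\ell,T\}$ such that
  $v_z(t_z')$ vanishes on $\supp v_z(t_z)$.
\end{lem}
\begin{prf}
  First, there are $t_0\in\{\ell,2\ell,T\}$ and a union $B$ of two
  blocks that contains the supports of both $v_z(t_z)$ and $v_z(t_0)$.
  If $t_z\in\{\ell,2\ell\}$, take $t_0=t_z$, and if $t_z\ge 3\ell$,
  take $t_0=T$.  In these cases the two vectors are equal and have at
  most two non-zero elements.  Otherwise $s_{t_z}$ and $s_{t_z+1}$ have
  the same first component $\lambda\ne 0$, so $v_z(t_z)$ is supported
  in a single block $x$.  The rotations up to the time $\lambda\ell$
  keep its support within the blocks $x$ and $x+\lambda$.  Take
  $t_0=\lambda\ell$ if $\lambda<3$, and $t_0=T$ if $\lambda=3$.

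  By Lemma~\ref{m:1}, at the other two times from $\{\ell,2\ell,T\}$
  the vector is supported in the translates of $B$ by two distinct
  non-zero elements of $V$.  Exactly one non-zero element of $V$ maps
  $B$ to itself, and the other two map it to its complement.  At least
  one of the two translates is thus disjoint from $B$.
  \qed
\end{prf}

Assign each pair $(i,z)\in C\times Z$ to \emph{slot} $t_z'$ if
$i\in\supp v_z(t_z)$, and to slot $t_z$ otherwise.  Then
\begin{equation}
  v_z(t)_i=0\quad\text{for every pair $(i,z)$ in slot $t$}.
  \label{e:4}
\end{equation}
Listing~\ref{l:1} defines the strategy.  The order of the pairs within
each line is arbitrary but fixed.  Every pair of indices occurs exactly
once, so the strategy is cyclic.

\begin{lstlisting}[float=hbtp,caption=One sweep of the non-convergent cyclic strategy,label=l:1]
for $t=1,\ldots,T$ {
  pivot on the pairs $\{i,i+s_t\}$ of step $t$;
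  pivot on the pairs $(i,z)$ of slot $t$;
}
pivot on all pairs of distinct hubs;
pivot on the pairs $(y,z)$, $z\in Z$;
pivot on the pairs $(y,i)$, $i\in C$;
\end{lstlisting}

The columns of $P$ in~\eqref{e:2} are $c_zv_z(0)$, and it remains to
choose the numbers $c_z$ and $\gamma_z$.  Two families of matrices are
needed for that.  Let $M_t$ be the doubly stochastic matrix given by
\begin{displaymath}
  (M_th)_i=\cos^2\psi_t\,h_i+\sin^2\psi_t\,h_{i+s_t},\quad h\in\mathbb{R}^C,
\end{displaymath}
and let $M=M_1\cdots M_T$.  Each $M_t$ is invertible, since its
eigenvalues are $1$ and $\cos(2\psi_t)$.  Next, for a skew-symmetric
$K$ of order $m$, supported on the pairs of step $t$, set
\begin{equation}
  E_t(K)=\sum_{(i,z)\text{ in slot }t}\omega_z\,(Kv_z(t))_i\left(e_i^{}v_z(t)^T+v_z(t)e_i^T\right),\quad
  \omega_z=c_z^2/\gamma_z.
  \label{e:5}
\end{equation}
Let $S_t$ map $K$ to the elements of $E_t(K)$ at the pairs of step
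$t+1$, where step $T+1$ means step $1$.  It is a linear map between two
spaces of dimension $m/2$.

\begin{lem}\label{m:3}
  Let $\rho=1/2$.  There are $b\in\mathbb{R}^C$ with no zero elements,
  $c_z>0$, and distinct $\gamma_z\in(0,1)$, such that:
  \begin{itemize}
  \item[(a)] with $\beta=(b_i^2)_{i\in C}$, the vector
    $h_t=M_{t+1}\cdots M_T(I-\rho^2M)^{-1}\beta$ has different elements
    at $i$ and $i+s_t$, for all $i\in C$ and $1\le t\le T$;
  \item[(b)] $P(I-\Gamma)^{-1}P^Tb=\rho b$;
  \item[(c)] the eigenvalues of $A_{\ast}$ are simple;
  \item[(d)] every $S_t$ is invertible.
  \end{itemize}
\end{lem}
\begin{prf}
  The matrix that multiplies $\beta$ in (a) is invertible, so each
  difference $(h_t)_i-(h_t)_{i+s_t}$ is a non-zero linear form in
  $\beta$.  Choose a positive $\beta$ at which none of these finitely
  many forms vanishes, and let $b_i=\sqrt{\beta_i}$.

  Let $G$ be the sum of $v_z(0)v_z(0)^T$ over the hubs of the first
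  kind.  For a small $\tau\ge 0$ put $c_z^2=(1-\gamma_z)x_z$, where
  \begin{displaymath}
    x_z=\tau\ \text{ for the hubs of the first kind},\qquad
    x_{z_i}=\rho-\tau(Gb)_i/b_i.
  \end{displaymath}
  Then $P(I-\Gamma)^{-1}P^T=\tau G+\diag(x_{z_i})$, so (b) holds for
  any $\tau$ and $\Gamma$.

  For $\tau=0$, up to a permutation, $A_{\ast}$ is a direct sum of the
  scalar $1$, the scalars $\gamma_z$ for the hubs of the first kind,
  and $m$ matrices of order two with the characteristic polynomials
  $\zeta^2-\rho-\gamma_{z_i}(\zeta-\rho)$.  Choose distinct
  $\gamma_{z_i}\in(0,1)$.  Each polynomial has two roots of opposite
  signs, and does not vanish at $1$.  A common root of two of them
  would have to be $\rho$, which is impossible since $\rho^2\ne\rho$.
  Choose the remaining $\gamma_z$ different from those roots, from all
  $\gamma_{z_i}$, and from each other.  Then (c) holds for $\tau=0$.
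  Fix $\tau>0$ so small that (c) still holds and all $x_z$ are
  positive.

  For (d), regard $\det S_t$ as a polynomial in independent variables
  $\omega_z$.  Evaluate it with $\omega_z=1$ for the hubs of the first
  kind with $t_z=t$, and $\omega_z=0$ for all others.  Write $s=s_t$
  and $s'=s_{t+1}$.  For the hub with $v_z(t)=e_{i+s}+e_{i+s'}$, only
  the pairs $(i,z)$ and $(i+s+s',z)$ contribute to~\eqref{e:5}.  Their
  contributions at the pairs of step $t+1$ are
  \begin{displaymath}
    K_{i,\,i+s}\ \text{ at }\{i,i+s'\},\qquad
    K_{i+s+s',\,i+s'}\ \text{ at }\{i+s+s',i+s\}.
  \end{displaymath}
  The coset of $i$ contains exactly two pairs of each of the two steps,
  and they have just been matched.  Thus $S_t$ is a signed permutation
  at this point, and the polynomial is not zero.  Since
  $\omega_z=x_z(1-\gamma_z)/\gamma_z$, the $\omega_z$ fill an open set
  when the $\gamma_z$ do.  An arbitrarily small change of $\Gamma$,
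  with the $x_z$ fixed, therefore achieves (d).  It preserves (a), (b),
  (c), and the distinctness of the $\gamma_z$.
  \qed
\end{prf}

\section{Convergence analysis}\label{s:3}
Theorem~\ref{t:1} is the main result.  The diagonal elements of a pivot
submatrix are never equal in it, so the result does not depend on how
an implementation treats that case.

\begin{thm}\label{t:1}
  Let $0<\varphi_0\le\pi/4$, and let $f\ge 4$ be a power of two with
  $\pi/(2f)<\varphi_0$.  There is a real symmetric positive definite
  matrix $A$ of order $n_0$, with simple eigenvalues, on which the
  exact Jacobi method under the strategy from Listing~\ref{l:1} behaves
  as follows.
  \begin{itemize}
  \item[(i)] Every pivot submatrix has distinct diagonal elements, and
    every angle satisfies $|\vartheta|<\varphi_0$.
  \item[(ii)] The iterates at the ends of the sweeps converge to a
    non-diagonal matrix, and every iterate $A'$ satisfies
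    $\off(A')\ge 0.9\off(A)>0$.
  \end{itemize}
  For $\varphi_0=\pi/4$ one can take $f=4$ and $n_0=1137$.
\end{thm}

The proof treats the angles as unknowns, alongside the matrices.  This
avoids the division in~\eqref{e:1}, which is singular at $A_{\ast}$.
The resulting implicit recurrence is solved by the following version of
the classical Lyapunov--Perron argument.

\begin{lem}\label{m:4}
  Let $F$ be a smooth map from a neighborhood of the origin in
  $\mathbb{R}^d\times\mathbb{R}^d$ to $\mathbb{R}^d$, with $F(0,0)=0$
  and with the partial derivatives $F_0$ and $F_1$ at the origin.
  Assume that the recurrence
  \begin{equation}
    F_0X_k+F_1X_{k+1}=0,\quad k\in\mathbb{Z},
    \label{e:6}
  \end{equation}
  has no non-zero solution of finite support, and that it has a
  solution $\rho^k\xi$, where $0<\rho<1$.  Then there are $\sigma>0$,
  $r\in(\rho^2,\rho)$, and a sequence $X_k=\sigma\rho^k\xi+O(r^k)$,
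  such that $F(X_k,X_{k+1})=0$ for all $k\ge 0$.
\end{lem}
\begin{prf}
  If $\det(F_0+\zeta F_1)$ vanished identically, the pencil would have
  a non-zero real polynomial null vector $\sum_j\xi_j\zeta^j$.  Then
  $X_k=\xi_{-k}$ would be a finitely supported solution of~\eqref{e:6}.
  So the determinant has finitely many zeros, and $r\in(\rho^2,\rho)$
  can be chosen with none of them on the circle $|\zeta|=r$.  In an
  annulus around that circle,
  \begin{displaymath}
    (F_0+\zeta F_1)^{-1}=\sum_{j\in\mat"""bb{Z}}G_j\zeta^j,\qquad
    \sum_{j\in\mathbb{Z}}\|G_j\|r^j<\infty,
  \end{displaymath}
  with real $G_j$.  Give the sequences indexed by $k\ge 0$ the norm
  $\|g\|_r=\sup_kr^{-k}\|g_k\|$, and extend them by zero to $k<0$.  The
  operator $(\mathcal{G}g)_k=\sum_jG_jg_{k+j}$ is bounded in this norm,
  and $F_0(\mathcal{G}g)_k+F_1(\mathcal{G}g)_{k+1}=g_k$ for $k\ge 0$.

  Put $X_k=\sigma\rho^k\xi+Y_k$ and  $N(X,X')=F(X,X')-F_0X-F_1X'$.  It suffices to find a fixed point of
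  \begin{displaymath}
    Y\mapsto-\mathcal{G}\big((N(X_k,X_{k+1}))_{k\ge 0}\big).
  \end{displaymath}
  On the ball $\|Y\|_r\le\sigma$ it holds $X_k=O(\sigma\rho^k)$.  The
  remainder $N$ is of the second order and $\rho^2<r$, so the image of
  the ball has the norm $O(\sigma^2)$, and the Lipschitz constant of
  the map is $O(\sigma)$.  For a small $\sigma$ the map is a
  contraction of the ball into itself.
  \qed
\end{prf}

\begin{prf}[of Theorem~\ref{t:1}]
  \emph{The limiting cycle.}  For a symmetric $A$ and a vector $\theta$
  with one angle for each pivot of a sweep, apply the plane rotations
  through these angles to $A$, in the order of Listing~\ref{l:1}.  Let
  $\Phi(A,\theta)$ be the resulting matrix.  Let $\Psi(A,\theta)$ be
  the vector of the pivot elements, each taken immediately after its
  own rotation.  Both maps are smooth.  Consider the system
  \begin{equation}
    A_{k+1}=\Phi(A_k,\theta_k),\quad\Psi(A_k,\theta_k)=0,
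    \label{e:8}
  \end{equation}
  which has as many equations as $(A_k,\theta_k)$ has components.

  Let $\theta_{\ast}$ consist of the angles of $R_t$ in step $t$, and
  of zeros at all other pivots.  When they are applied to $A_{\ast}$,
  the matrix after step $t$ has the form~\eqref{e:2}, with $P$ replaced
  by $P_t=Q_t^TP$, whose columns are $c_zv_z(t)$.  All pivot elements
  are zero, by~\eqref{e:2} and~\eqref{e:4}, and $P_T=P$ by
  Lemma~\ref{m:1}.  Hence $(A_{\ast},\theta_{\ast})$ is a constant
  solution of~\eqref{e:8}.  Lemma~\ref{m:4} will be applied
  to~\eqref{e:8}, with $X_k=(A_k-A_{\ast},\theta_k-\theta_{\ast})$.

  \emph{The linearized system.}  Denote the first-order variations by
  $\delta$, and the current elements on the limiting cycle by $a_{ij}$.
  At a pivot $(i,j)$ that does not lie within the core, the limiting
  angle is zero, $a_{ij}=0$, and $a_{ii}\ne a_{jj}$.  The linearized
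  pivot condition then gives
  $\delta\vartheta=\delta a_{ij}/(a_{ii}-a_{jj})$.  The transformation
  sets $\delta a_{ij}$ to zero and leaves the variation of the diagonal
  unchanged.  For $l\ne i,j$,
  \begin{equation}
    \delta a_{il}\leftarrow\delta a_{il}+\frac{\delta a_{ij}\,a_{jl}}{a_{ii}-a_{jj}},\quad
    \delta a_{jl}\leftarrow\delta a_{jl}+\frac{\delta a_{ij}\,a_{il}}{a_{jj}-a_{ii}}.
    \label{e:9}
  \end{equation}
  The principal submatrix of the core is zero on the limiting cycle.
  In step $t$ its variation $\delta D$ therefore becomes
  $R_t^T\,\delta D\,R_t$, whatever the variations of the angles are.

  Suppose that the linearized system has a non-zero solution of finite
  support.  Some angle has a non-zero variation, since otherwise
  $\delta A$ would remain zero forever.  Up to the first such angle,
  $\delta A=0$.  This angle cannot belong to a pivot of the kind just
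  discussed, because $\delta a_{ij}=0$ forces $\delta\vartheta=0$
  there.  So it belongs to some step $t$.  After that step the only
  non-zero part of $\delta A$ is the variation $KP_t$ of $P_t$, with
  its transpose.  Here $K\ne 0$ is skew-symmetric and supported on the
  pairs of step $t$.  Up to sign, its elements are the variations of
  the angles.

  Slot $t$ follows.  By~\eqref{e:9}, its pivot $(i,z)$ does not change
  the variation of any other element of $P_t$, and it adds
  \begin{displaymath}
    -\frac{c_z(Kv_z(t))_i}{\gamma_z}\,c_z\left(e_i^{}v_z(t)^T+v_z(t)e_i^T\right)
  \end{displaymath}
  to $\delta D$.  After the slot $\delta D=-E_t(K)$, and its diagonal
  is zero by~\eqref{e:4}.  If $t=T$, the pivots from lines~5--7 of
  Listing~\ref{l:1} come next, and by~\eqref{e:9} they do not alter
  $\delta D$.  The following step multiplies the element of $\delta D$
  at each of its own pairs by $\cos(2\psi_{t+1})\ne 0$, where
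  $\psi_{T+1}=\psi_1$.  The linearized pivot conditions of that step
  thus require $S_tK=0$.  This contradicts Lemma~\ref{m:3}(d), so there
  is no such solution.

  Next, start a sweep with the variation whose only non-zero elements
  are $\delta a_{yz}=\delta a_{zy}=\alpha_z$, where
  $\alpha=P^Tb/\rho$.  With zero variations of the angles, all pivot
  conditions in lines~1--5 of Listing~\ref{l:1} hold, and $\delta A$
  does not change.  By~\eqref{e:9} and Lemma~\ref{m:3}(b), line~6
  removes $\alpha$ and creates
  \begin{displaymath}
    (\delta a_{yi})_{i\in C}=P(I-\Gamma)^{-1}\alpha=b.
  \end{displaymath}
  Line~7 removes $b$, with $\delta\vartheta=b_i$ at the pivot $(y,i)$,
  and creates $(\delta a_{yz})_{z\in Z}=P^Tb=\rho\alpha$.  Nothing else
  changes.  The linearized system thus has a solution $\rho^k\xi$.

  By Lemma~\ref{m:4}, the system~\eqref{e:8} has a solution with
  $(A_k,\theta_k)\to(A_{\ast},\theta_{\ast})$.  In sweep $k$, for some
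  $\sigma>0$ and $r<\rho$, its angles satisfy
  \begin{equation}
    \vartheta=\sigma\rho^kb_i+O(r^k)\ \text{ at }(y,i),\qquad
    \vartheta=O(r^k)\ \text{ at }(i,z),\qquad i\in C,\ z\in Z.
    \label{e:10}
  \end{equation}

  \emph{The rotations are those of Jacobi.}  From now on, $a_{ij}$
  refers to this solution.  Mark the elements just before and just
  after a rotation by $-$ and $+$.  Since $a_{ij}^+=0$ at a pivot
  $(i,j)$,
  \begin{equation}
    \begin{gathered}
      a_{ii}^-=\cos^2\vartheta\,a_{ii}^++\sin^2\vartheta\,a_{jj}^+,\quad
      a_{jj}^-=\sin^2\vartheta\,a_{ii}^++\cos^2\vartheta\,a_{jj}^+,\\
      a_{ii}^--a_{jj}^-=\cos(2\vartheta)(a_{ii}^+-a_{jj}^+),\quad
      2a_{ij}^-=\sin(2\vartheta)(a_{ii}^+-a_{jj}^+).
    \end{gathered}
    \label{e:11}
  \end{equation}
  For large $k$ all angles satisfy $|\vartheta|<\varphi_0$.  If
  $a_{ii}^+\ne a_{jj}^+$, then~\eqref{e:11} shows that
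  $a_{ii}^-\ne a_{jj}^-$ and that $\vartheta$ is the angle
  from~\eqref{e:1}.  For the pivots that do not lie within the core
  this holds for large $k$, because $0$, $1$, and the $\gamma_z$ are
  distinct.  It remains to check the pivots of the steps.

  Let $u_k\in\mathbb{R}^C$ be the diagonal of the core just after step
  $T$ of sweep $k$, so that $u_k\to 0$.  Follow this diagonal backwards
  in time, using the first row of~\eqref{e:11}.  Undoing step $t$ of
  sweep $k$ multiplies it by a doubly stochastic matrix, which tends to
  $M_t$ as $k\to\infty$.  By~\eqref{e:10}, undoing a pivot $(i,z)$
  changes it by $O(r^{2k})=o(\rho^{2k})$.  Undoing a pivot $(y,i)$ adds
  $\sigma^2\rho^{2k}(b_i^2+o(1))$ to its $i$th element, since
  $a_{yy}-a_{ii}\to 1$.  The other pivots leave it unchanged.
  Consequently,
  \begin{displaymath}
    u_k=M^{(k+1)}u_{k+1}+\sigma^2\rho^{2k}(\beta+o(1)),
  \end{displaymath}
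  where the $M^{(k)}$ are doubly stochastic and tend to $M$.  Iterating
  this relation, and using $u_k\to 0$ and $\|M^{(k)}\|_{\infty}=1$,
  gives
  \begin{displaymath}
    \frac{u_k}{\sigma^2\rho^{2k}}=\sum_{j\ge 0}\rho^{2j}M^{(k+1)}\cdots M^{(k+j)}(\beta+o(1))\longrightarrow(I-\rho^2M)^{-1}\beta
  \end{displaymath}
  by dominated convergence.  The diagonal of the core just after step
  $t$ of sweep $k$ is therefore $\sigma^2\rho^{2k}(h_t+o(1))$.  By
  Lemma~\ref{m:3}(a) and~\eqref{e:11}, there are $\chi>0$ and $k_0$
  such that
  \begin{equation}
    |a_{ii}^--a_{jj}^-|\ge\chi\rho^{2k}\quad\text{at every pivot of every sweep $k\ge k_0$}.
    \label{e:12}
  \end{equation}
  From sweep $k_0$ on, the solution is thus precisely the sequence of
  the Jacobi iterates of $A_{k_0}$, and (i) holds.

  The off-diagonal norm of Jacobi iterates never increases, and here it
  tends to $\off(A_{\ast})>0$.  Increase $k_0$ so that
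  $\off(A_{\ast})\ge 0.9\off(A_{k_0})$, which gives (ii).  All $A_k$
  are similar to each other, so they have the eigenvalues of
  $A_{\ast}$, which are simple by Lemma~\ref{m:3}(c).  Finally, let $A$
  be the sum of $A_{k_0}$ and a large multiple of the identity.  The
  shift makes $A$ positive definite and changes none of the rotations.
  \qed
\end{prf}

Since $\varphi_0$ is arbitrary, no cap on the angles that is
independent of $n$ can replace the ones
from~\cite{Henrici-58,Brodlie-Powell-75}.  Also, the one-sided Jacobi
method on the Cholesky factor of $A$ performs the same rotations as the
two-sided method on $A$.  Under the strategy from Listing~\ref{l:1} it
therefore fails to orthogonalize the columns of that factor.  By taking
a large shift, the factor can be made to have a condition number
arbitrarily close to one.

\section{Typical strategies and floating-point arithmetic}\label{s:4}
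Fix $f=4$ and $n_0=1137$ from now on.  The strategy from
Listing~\ref{l:1} is artificial, but it occurs within almost every
large ordering, including the parallel ones.

For an even $n$, let the indices be the residues modulo $n-1$ and the
symbol $\infty$.  The round-robin partition of the pairs has $n-1$
\emph{parallel steps}.  The one labeled by a residue $s$ consists of
the pairs $\{i,j\}$ with $i+j\equiv s$, and of the pair $\{i,\infty\}$
with $2i\equiv s$.  The pairs within a parallel step are disjoint, and
every ordering of the steps gives a cyclic strategy.

\begin{cor}\label{c:1}
  There is an absolute constant $c>0$ such that the following holds,
  already for real symmetric positive definite matrices.
  \begin{itemize}
  \item[(i)] For every $n\ge 1137$, the fraction of the cyclic
    strategies of order $n$ that are convergent is at most
    $\mathrm{e}^{-cn^2}$.
  \item[(ii)] For all sufficiently large even $n$, the fraction of the
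    orderings of the round-robin steps that give a convergent strategy
    is at most $\mathrm{e}^{-cn}$.
  \end{itemize}
\end{cor}
\begin{prf}
  Call a set of $n_0$ indices \emph{bad} if the strategy visits the
  pairs within it in the order of Listing~\ref{l:1}, after the
  increasing relabeling of the indices.  Place $A$ from
  Theorem~\ref{t:1} on a bad set, and complete it by a positive
  diagonal matrix whose elements are distinct and larger than
  $\|A\|_2$.  All added pivots stay zero and their rotations are the
  identity.  A strategy with a bad set is thus not convergent.  Let
  $N_0=n_0(n_0-1)/2$.

  For (i), take a maximal family of sets of $n_0$ indices, no two of
  which share a pair.  The pairs not covered by the family form a graph
  with no clique of order $n_0$.  By Tur\'{a}n's theorem at least
  $n^2/(2(n_0-1))-n/2$ pairs are covered.  For $n\ge n_0$ the family
  therefore has at least $c'n^2$ members, with an absolute $c'>0$.  In
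  a uniformly random ordering they are bad independently, each with the
  probability $1/N_0!$.

  For (ii), let $L=2^{n_0}+1$, and consider the sets
  $\{jL+2^q\colon 1\le q\le n_0\}$ for $0\le j<\lfloor(n-1)/(2L)\rfloor$.
  The sums of the pairs within the $j$th set are distinct, and lie
  strictly between $2jL$ and $2(j+1)L\le n-1$.  So all pairs within all
  these sets belong to different parallel steps.  In a uniformly random
  ordering of the steps the sets are again bad independently, each with
  the probability $1/N_0!$.
  \qed
\end{prf}
The constant $c$ obtained in this way is extremely small, and
Corollary~\ref{c:1} says nothing about typical matrices.

In finite precision the computed iterates need not follow the exact
ones forever.  Let $\varepsilon=2^{-p}$.  Call an implementation
\emph{accurate} if there is a constant $\kappa$, independent of $p$,
with the following property.  Given a stored real symmetric matrix $B$
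and a pivot $(i,j)$ with $b_{ii}\ne b_{jj}$, the implementation returns
a real symmetric matrix within $\kappa\varepsilon\|B\|_2$, in the
spectral norm, of the exact Jacobi transform of $B$.  It may instead
skip the pivot if $|b_{ij}|\le\kappa\varepsilon\|B\|_2$.  Barring
overflow and underflow, this covers the usual updates of the rows and
the columns by rotations whose elements have relative errors
$O(\varepsilon)$, such as those of~\cite[Theorem~1]{Novakovic-24}.

\begin{cor}\label{c:2}
  Run an accurate implementation, under the strategy from
  Listing~\ref{l:1}, on the matrix $A$ from Theorem~\ref{t:1} rounded
  to $p$ bits.  There is $c>0$, depending only on $A$ and $\kappa$,
  such that for all sufficiently large $p$ the off-diagonal norm of the
  computed iterates stays above $\off(A)/2$ during the first
  $c\sqrt{p}$ sweeps.
\end{cor}
\begin{prf}
  The implied constants depend only on $A$ and $\kappa$.  Let $e_q$ be
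  the distance, in the spectral norm, between the exact and the
  computed iterates after $q$ transformations.  Let $g_q$ be the
  magnitude of the difference of the diagonal elements at the next
  exact pivot.  By~\eqref{e:12}, $1/g_q=O(4^q)$.

  Within the distance $g_q/4$ of the exact iterate, the corresponding
  difference is at least $g_q/2$ in magnitude.  There the angle
  from~\eqref{e:1}, and hence the exact Jacobi transform, has the
  Lipschitz constant $O(1/g_q)$.  A skipped pivot has the angle
  $O(\varepsilon/g_q)$.  So, as long as $e_q\le g_q/4$,
  \begin{displaymath}
    e_{q+1}+\varepsilon=O(4^q)\,(e_q+\varepsilon),\quad e_0=O(\varepsilon).
  \end{displaymath}
  By induction $e_q\le 2^{O((q+1)^2)}\varepsilon$.  For a sufficiently
  small $c'>0$ and all $q\le c'\sqrt{p}$, this bound is at most
  $2^{-p/2}$, which is below $g_q/4$ when $p$ is large.  The induction
  thus continues through that range.  A sweep has $N_0$
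  transformations, and the claim follows from Theorem~\ref{t:1}(ii).
  \qed
\end{prf}

Under the row-cyclic strategy, in exact arithmetic, a number of sweeps
that depends only on $n$ halves the off-diagonal norm of every
symmetric matrix~\cite{Henrici-Zimmermann-68}.  Corollary~\ref{c:2}
shows that, for a general cyclic strategy, no sweep limit that is
independent of the precision guarantees the same, however accurate the
rotations are.  The smallest order of a non-convergent cyclic strategy
remains unknown, as does whether every cyclic strategy converges for
almost every matrix.

\end{document}
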